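# Bounds on Wasserstein distances under an observable overdispersion condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Papp and Sherlock reduce the bias of the plug-in estimator of the squared 2-Wasserstein distance by subtracting the cost of matching two samples from one of the distributions. They prove that the result remains conservative if the optimal transport map is a contraction. We replace this pointwise hypothesis by a comparison between the expected self-matching costs of the two distributions, both of which can be estimated without bias. For bi-Lipschitz transport maps and arbitrary distributions, we find the exact margin by which one cost must exceed the other. For log-concave distributions, and for a class of multimodal ones, we show that at every sample size the comparison is necessary and sufficient, up to a margin that is quadratic in the distortion of the map. This yields an estimator that is conservative without any overdispersion and whose bias is of second order in the distortion. The main step is a second-order expansion of the expected matching cost with respect to the cost function.

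*Keywords:* bias reduction, log-concavity, optimal transport, random matching, stochastic ordering, Wasserstein distance.

## 1 Introduction

Wasserstein distances are widely used to measure how far an approximation, such as the current law of a Markov chain, lies from its target. They usually have to be estimated from samples. The plug-in estimator is poorly suited to this task: with $n$ samples in dimension $d\ge5$, the bias of its square is typically of order $n^{-2/d}$, however close the two distributions are (Chizat et al., 2020; see Kato and Wang, 2026, for recent minimax results).

Papp and Sherlock (2022) proposed to center the estimator. Their main theorem states that the centered estimator is conservative when the optimal transport map is a contraction. They point out that this hypothesis is strong and can rarely be checked, and their simulations suggest that overdispersion on average is what matters. The revised version of their paper gives exact criteria for $n=1$ and, asymptotically, for $d=1$. For general $n$ and $d$, their theorem and the stability bounds of Manole et al. (2024) see the map only through its most extreme stretching factors.

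We identify an average stretching factor that governs the bias at every sample size and can be estimated from the data. The map is then allowed to stretch in some places and directions and to shrink in others.

### 1.1 Wasserstein distances

For distributions $\mu,\nu$ on $\mathbb R^d$ with finite second moments, $W_2^2(\mu,\nu)$ is the minimum of $\mathbb E\|X-Y\|^2$ over all couplings of $X\sim\mu$ and $Y\sim\nu$. If $\mu$ is continuous, meaning that it has a density, the minimum is attained by $Y=\nabla\varphi(X)$ for a convex Brenier potential $\varphi$. Conversely, any gradient of a convex function that pushes $\mu$ to $\nu$ is optimal (Villani, 2009).

#### 1.1.1 Empirical Wasserstein distance

Let $\hat\mu_n,\hat\mu_n',\hat\nu_n,\hat\nu_n'$ be the empirical measures of independent samples of size $n$ from $\mu,\mu,\nu,\nu$. The bias of the plug-in estimator is

$$b(\mu,\nu)=\mathbb EW_2^2(\hat\mu_n,\hat\nu_n)-W_2^2(\mu,\nu).$$

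This is unknown in general. The *self-matching costs* $b(\mu,\mu)$ and $b(\nu,\nu)$, however, have the unbiased estimators $W_2^2(\hat\mu_n',\hat\mu_n)$ and $W_2^2(\hat\nu_n',\hat\nu_n)$.

### 1.2 Overview of results

The centered estimator is $U=W_2^2(\hat\nu_n,\hat\mu_n)-W_2^2(\hat\mu_n',\hat\mu_n)$. Theorem 1 of Papp and Sherlock (2022) states that

$$\mathbb EU\ge W_2^2(\mu,\nu)\tag{1}$$

if $\nabla^2\varphi\succeq I_d$, and that the reverse inequality holds if $\nabla^2\varphi\preceq I_d$. Define

$$\theta=\frac{b(\mu,\nu)}{b(\mu,\mu)},\qquad \lambda=\left(\frac{b(\nu,\nu)}{b(\mu,\mu)}\right)^{1/2}.$$

The bias of $U$ is $(\theta-1)\,b(\mu,\mu)$, so (1) is equivalent to $\theta\ge1$. The ratio $\lambda$ is our observable measure of overdispersion.

Suppose that $\alpha I_d\preceq\nabla^2\varphi\preceq\beta I_d$. Existing stability bounds locate $\theta$ to within order $\beta-\alpha$. Theorem 1 below gives the best possible lower bound on $\theta$ in terms of $\alpha,\beta,\lambda$, and recovers (1) when $\alpha=1$. Our main result, Theorem 2, shows that for every log-concave $\mu$ and every $n$,

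$$|\theta-\lambda|\le(4K+1)\frac{(\beta-\alpha)^2}{\alpha},\qquad K=d+2 .$$

For well-conditioned $\mu$, one can take $K=O(\log 2n)$ in every dimension, and $K\to0$ when $d\gg\log^3(2n)$. Thus, up to second order, (1) holds exactly when $\nu$ has the larger self-matching cost.

### 1.3 Organization of the paper

Section 2 states the bounds, their consequences and their sharpness. Section 3 discusses limitations and related work. Appendix A collects background, and Appendix B contains the proofs.

### 1.4 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\preceq$ for the Loewner order and $T_\#\mu$ for a push-forward. The letter $C$ denotes universal constants. We put $c(x,y)=\|x-y\|^2$, and $F^{\mathsf T}(x,y)=F(y,x)$ for any cost $F$.

## 2 Empirical bounds on the Wasserstein distance

### 2.1 Assumptions and main results

**Assumption 1** (Moments and sampling). The distributions $\mu,\nu$ are continuous and have finite second moments. The four samples are independent, and $n\ge1$ is arbitrary.

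**Assumption 2** (Bounded distortion). We have $\nu=(\nabla\varphi)_\#\mu$, where $\varphi-\alpha\|\cdot\|^2/2$ and $\beta\|\cdot\|^2/2-\varphi$ are convex on $\mathbb R^d$ and $0<\alpha\le\beta<\infty$.

Assumption 2 implies that $\theta,\lambda\in[\alpha,\beta]$. When $\alpha<1<\beta$, it does not say which distribution is the more dispersed.

**Theorem 1** (Arbitrary distributions). *Under Assumptions 1 and 2,*

$$\theta\ge\alpha+\frac{(\lambda-\alpha)^2}{\beta-\alpha}.\tag{2}$$

*This also holds for $\beta=\alpha$ and $\beta=\infty$, with the fraction read as zero. In particular, (1) holds if $\alpha\ge1$, or if $\alpha<1<\beta$ and*

$$\lambda\ge\alpha+\sqrt{(1-\alpha)(\beta-\alpha)}.$$

Near the identity map, this asks $\lambda$ to exceed one by a margin of first order. Section 2.3 shows that such a margin is needed for irregular distributions. The next assumption reduces it to second order.

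**Assumption 3** (Almost log-concavity). One of the following holds.

(a) The distribution $\mu$ is log-concave. In this case we put $\gamma=0$.

(b) The distribution $\mu$ has density $e^{-V}$, where $V\in C^1(\mathbb R^d)$, $\int(\|x\|^4+\|\nabla V\|^4)\,d\mu<\infty$, and for some $\gamma\ge0$,

$$(\nabla V(x)-\nabla V(y))\cdot(x-y)\ge-\gamma\quad\text{for all }x,y.$$

For example, any mixture of distributions $\mathcal N(m,I_d)$ with $\|m\|\le R$ satisfies (b) with $\gamma=R^2$, because $\|\nabla V(x)-x\|\le R$.

Write

$$\theta_*=\frac{\alpha\beta+\lambda^2}{\alpha+\beta},\qquad\Delta=\frac{(\beta-\alpha)^2}{\alpha},$$

and note that

$$0\le\lambda-\theta_*=\frac{(\lambda-\alpha)(\beta-\lambda)}{\alpha+\beta}\le\frac\Delta8.\tag{3}$$

**Theorem 2** (The bias to second order). *Under Assumptions 1–3,*

$$-K\Delta\le\theta-\theta_*\le(4K+1)\Delta\tag{4}$$

*with $K=d+2+\gamma$. If $\mu$ has density $e^{-V}$ with $\sigma^{-2}I_d\preceq\nabla^2V\preceq\kappa\sigma^{-2}I_d$ for some $\sigma>0$ and $\kappa\ge1$, then (4) also holds with*

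$$K=C\kappa^2\,\frac{\log^{3/2}(2n)}{\sqrt d}.\tag{5}$$

The first constant does not depend on $n$. When both apply, the smaller is at most $C\kappa^2\log(2n)$, whatever the dimension. Below, $K$ denotes either constant.

**Corollary 1** (Observable criterion). *Under Assumptions 1–3, inequality (1) holds if*

$$\lambda^2\ge1+(1-\alpha)(\beta-1)+K(\alpha+\beta)\Delta,$$

*and in particular if $\lambda\ge1+(K+1)\Delta$. The reverse of (1) holds if $\lambda\le1-(4K+1)\Delta$.*

**Remark 1** (On the size of the margins). Let $\alpha=0.9$ and $\beta=2$, so that neither optimal map need be a contraction. The stability bounds of Manole et al. (2024), applied in both directions, give $\theta\ge\max(\alpha,\lambda^2/\beta)$ and hence (1) for $\lambda\ge1.42$. Theorem 1 requires only $\lambda\ge1.24$. In the high-dimensional regime $K\to0$, Corollary 1 requires only $\lambda\ge1.05$.

**Remark 2** (On checking Assumption 2). Suppose that the Hessians of both negative log-densities lie between $A$ and $\rho A$ for a positive definite matrix $A$. Then one may take $\alpha=\rho^{-1/2}$ and $\beta=\rho^{1/2}$. This follows by rescaling from Caffarelli's contraction theorem, in the form given by Papp and Sherlock (2022, Theorem 4) and Chewi and Pooladian (2023).

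#### 2.1.1 Estimation in practice

The lower bound in (4) is linear in the two self-matching costs. This suggests the first of the following estimators. The second needs no knowledge of $\alpha$, $\beta$ or $K$.

$$U^*=W_2^2(\hat\nu_n,\hat\mu_n)-\Big(\frac{\alpha\beta}{\alpha+\beta}-K\Delta\Big)W_2^2(\hat\mu_n',\hat\mu_n)-\frac{1}{\alpha+\beta}W_2^2(\hat\nu_n',\hat\nu_n),$$

$$S=W_2^2(\hat\nu_n,\hat\mu_n)-\tfrac12W_2^2(\hat\mu_n',\hat\mu_n)-\tfrac12W_2^2(\hat\nu_n',\hat\nu_n).$$

**Corollary 2** (Bounds without overdispersion). *Under Assumptions 1–3,*

$$0\le\mathbb EU^*-W_2^2(\mu,\nu)\le(5K+1)\,\Delta\,b(\mu,\mu).$$

*If $\alpha=1-\varepsilon$ and $\beta=1+\varepsilon$ with $\varepsilon\le1/3$, then $\Delta\le6\varepsilon^2$ and*

$$|\mathbb ES-W_2^2(\mu,\nu)|\le6(4K+1)\,\varepsilon^2\,b(\mu,\mu).$$

**Remark 3** (Bounded relative bias). Papp and Sherlock (2022, Remark 6) observe that the relative bias of $U$ appears to diverge as $\nu$ approaches $\mu$. Fix a nonconstant $g$ with $\|\nabla^2g\|\le1$ and let $\nu=(\mathrm{id}+\varepsilon\nabla g)_\#\mu$, so that $W_2^2(\mu,\nu)=\varepsilon^2\int\|\nabla g\|^2d\mu$. For $g=\|\cdot\|^2/2$, the bias of $U$ is $\varepsilon\,b(\mu,\mu)$, so its relative bias does diverge. By Corollary 2, the relative biases of $U^*$ and $S$ stay bounded for every such $g$. They also tend to zero as $n\to\infty$, uniformly in $0<\varepsilon\le1/3$.

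### 2.2 Weaker notions of overdispersion

The ratio $\lambda$ depends on $n$. With $K=d+2+\gamma$, the following conditions give (1) for all $n$ at once.

**Proposition 1** (Other contractions, and contraction on average). *Let Assumptions 1–3 hold.*

*(i) If some $L$-Lipschitz map, not necessarily optimal, pushes $\nu$ to $\mu$, and $1/L\ge1+(K+1)\Delta$, then (1) holds.*

*(ii) Let $\mu$ be invariant under a compact group of isometries, and let $\bar\varphi$ be the average of $\varphi$ over the group. If $\bar\alpha I_d\preceq\nabla^2\bar\varphi\preceq\bar\beta I_d$ almost everywhere, then*

$$\bar\alpha-K\Delta\le\theta\le\bar\beta .$$

*Thus (1) holds if $\bar\alpha\ge1+K\Delta$, and its reverse holds if $\bar\beta\le1$.*

Part (i) says that the strong dispersive order of Giovagnoli and Wynn (1995) suffices, with a second-order margin.

To illustrate (ii), let $\mu$ be symmetric about the origin with full support. Let $\varphi=s(\|\cdot\|^2/2+\varepsilon g)$, where $\varepsilon\le1/3$ and $g$ is odd with $\sup\|\nabla^2g\|=1$. Then $\nu$ is a skewed and dilated version of $\mu$. Contractive optimal transport requires $s(1-\varepsilon)\ge1$, whereas $s(1-6K\varepsilon^2)\ge1$ already gives (1).

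### 2.3 Sharpness

**Proposition 2** (Extremal examples). *There are examples satisfying Assumptions 1 and 2 with the following properties.*

*(i) For any $0<\alpha<\lambda_0<\beta$, there is a sequence of examples, with varying $d$ and $n$, along which $\lambda\to\lambda_0$ and $\theta\to\alpha+(\lambda_0-\alpha)^2/(\beta-\alpha)$.*

*(ii) For $d=n=2$ and any $0<\varepsilon<1$, there is an example with $\alpha=1-\varepsilon$, $\beta=1+\varepsilon$, $\lambda>1$ and $\theta\le1-\varepsilon/100$.*

*(iii) If $n=1$, $\mu=\mathcal N(0,I_d)$ and $\nabla\varphi$ is linear with eigenvalues in $\{\alpha,\beta\}$, then $\theta=\theta_*$.*

By (i), the bound (2) cannot be improved. By (ii), Theorem 2 fails without an assumption on $\mu$, even in the plane. By (iii), the leading term $\theta_*$ of its lower bound is attained.

## 3 Discussion

### 3.1 General remarks

For almost log-concave distributions, the unknown bias $b(\mu,\nu)$ equals the geometric mean of the two self-matching costs up to second order. The results still need prior bounds on the distortion of the map. Theorem 2 improves on Theorem 1 when $K(\beta-\alpha)/\alpha$ is small. This covers maps close to a dilation, and any fixed distortion in the high-dimensional regime of (5).

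### 3.2 Additional related work

Writing the bias as a matching cost for a Bregman divergence underlies the stability bounds of Manole et al. (2024). Theorem 1 combines this with an inequality from convex optimization, whose interpolation form (Taylor et al., 2017) was brought to optimal transport by Paty et al. (2020). Symmetric combinations like $S$ have been used as losses for generative models (Salimans et al., 2018; Fatras et al., 2021).

Xu (2026) studies the large-sample behaviour of matching between distinct distributions. That work uses an averaging identity relating expected matching costs to semi-discrete costs with Dirichlet masses. Our Lemma 1 is an identity of this kind. We claim no novelty for it, and prove the form we need. The new ingredient is Proposition 3. It integrates by parts in the semi-discrete problem, and then exchanges the two samples to give the density term a favourable sign.

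### 3.3 Further work

We do not know whether $K$ can be replaced by a universal constant for all log-concave $\mu$. It would also be useful to replace $\Delta$ by an integrated measure of distortion, which would tolerate large distortion on sets of small mass.

## A Additional background

### A.1 Smooth and strongly convex potentials

Put $T=\nabla\varphi$ and

$$D(x,y)=2\{\varphi(x)-\varphi(y)-T(y)\cdot(x-y)\},\qquad c_T(x,y)=\|T(x)-T(y)\|^2 .$$

Assumption 2 gives $\alpha c\le D\le\beta c$ and $\alpha^2c\le c_T\le\beta^2c$. For $\alpha<\beta$, it also gives

$$D(x,y)\ge\alpha\|x-y\|^2+\frac{\|T(x)-T(y)-\alpha(x-y)\|^2}{\beta-\alpha}.\tag{6}$$

Conversely, if values and gradients prescribed on a finite set satisfy (6) for all ordered pairs, they extend to a potential on $\mathbb R^d$ with the bounds of Assumption 2 (Taylor et al., 2017, Theorem 4).

### A.2 The averaging identity

Fix points $x_1,\dots,x_n$ and positive weights $w$ in the probability simplex $\mathcal S\subset\mathbb R^n$. A *plan* is a measurable map $p:\mathbb R^d\to\mathcal S$ with $\int p\,d\mu=w$. For a continuous cost $F$ with each $F(x_j,\cdot)\in L^1(\mu)$, let

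$$\langle F,p\rangle=\int\sum_jp_j(y)F(x_j,y)\,d\mu(y).$$

By Kantorovich duality, the semi-discrete cost is

$$\mathcal T(F)=\min_p\langle F,p\rangle=\max_{f\in\mathbb R^n}\Big\{w\cdot f+\int\min_j\{F(x_j,y)-f_j\}\,d\mu(y)\Big\}.\tag{7}$$

**Lemma 1.** *If $w$ is uniform on $\mathcal S$ and $Z_1,\dots,Z_n\sim\mu$ are independent, then*

$$\mathbb E\,\mathcal T(F)=\mathbb E\min_\sigma\frac1n\sum_jF(x_j,Z_{\sigma(j)}),$$

*where $\sigma$ ranges over permutations.*

*Proof.* We use the subdivision of the simplex by spanning trees, as in Postnikov (2009, Section 12). Both sides depend only on the law of the vector $(F(x_j,Z_1))_j$. Each changes by at most $\varepsilon$ if this vector changes by at most $\varepsilon$ in expected maximum norm. We may therefore assume that it takes finitely many values $(a_{ij})_j$, with probabilities $q_i>0$. We may also assume that no cycle in the complete bipartite graph between rows $i$ and columns $j$ has alternating cost sum zero.

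Call a spanning tree *admissible* if there are $u_i,f_j$ with $u_i+f_j\le a_{ij}$ everywhere and equality on the tree. By duality and the condition on cycles, the transportation problem has a unique solution for any marginals, and this solution is supported on an admissible tree. Conversely, any nonnegative matrix supported on an admissible tree is optimal for its marginals.

Fix an admissible tree. Let $J_i$ be the set of neighbours of row $i$ and let $k_i=|J_i|-1$, so that $\sum_ik_i=n-1$. The nonnegative matrices on the tree with row sums $q$ form a product of simplices of dimensions $k_i$. Taking column sums maps this product affinely onto a cell of $\mathcal S$. The map is unimodular, because joining one element of each $J_i$ to the others produces a spanning tree of the columns. In multi-index notation, the cell therefore has probability $\binom{n-1}{k}q^k$. Given that $w$ lies in it, the mean optimal cost is

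$$\sum_i\frac{q_i}{k_i+1}\sum_{j\in J_i}a_{ij}.$$

The cells cover $\mathcal S$, and uniqueness makes their interiors disjoint. Their probabilities thus sum to one for every $q$. The admissible trees do not depend on $q$, so comparison with the expansion of $(\sum_iq_i)^{n-1}$ shows that each $k$ arises from exactly one tree. Denote its neighbour sets by $J_i(k)$. Substituting $l=k+e_i$, where $e_i$ is a unit vector, gives

$$\mathbb E\,\mathcal T(F)=\sum_{|l|=n}\binom nlq^l\;\frac1n\sum_{i:\,l_i\ge1}\ \sum_{j\in J_i(l-e_i)}a_{ij}.$$

Root the tree indexed by $l-e_i$ at row $i$, and assign each column to its parent. Every row $i'$ receives $l_{i'}$ columns, so this is the unique optimal assignment with multiplicities $l$. Row $i$ receives exactly $J_i(l-e_i)$. The inner double sum is therefore the total cost of that assignment. Finally, $\binom nlq^l$ is the probability that the sample has multiplicities $l$. ∎

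## B Proofs

### B.1 Reduction to matching costs, and Theorem 1

For independent $X_1,\dots,X_n,Z_1,\dots,Z_n\sim\mu$, define

$$\Lambda(F)=\mathbb E\min_\sigma\frac1n\sum_jF(X_j,Z_{\sigma(j)}).$$

This functional is monotone, and exchanging the samples shows that $\Lambda(F^{\mathsf T})=\Lambda(F)$.

The difference $\|x-T(y)\|^2-D(x,y)$ is an integrable function of $x$ plus an integrable function of $y$. Its total over a matching does not depend on the matching, and on the diagonal it equals $\|x-T(x)\|^2$. Since the $T(Z_j)$ form a sample from $\nu$, we obtain

$$b(\mu,\nu)=\Lambda(D),\qquad b(\mu,\mu)=\Lambda(c),\qquad b(\nu,\nu)=\Lambda(c_T).\tag{8}$$

In particular, $\theta,\lambda\in[\alpha,\beta]$.

We shall also use that $b$ is continuous in $W_2$. Indeed, coupling the samples optimally and applying the triangle inequality shows that $\{\mathbb EW_2^2(\hat\mu_n,\hat\nu_n)\}^{1/2}$ is 1-Lipschitz in each of $\mu$ and $\nu$.

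*Proof of Theorem 1.* The cases $\beta=\alpha$ and $\beta=\infty$ follow from (8) and $D\ge\alpha c$. Otherwise, take a matching that is optimal for $D$, and write its expected average $c$-cost as $a^2\Lambda(c)$. Then $a\ge1$. Its expected average $c_T$-cost is at least $\lambda^2\Lambda(c)$. By (6) and Minkowski's inequality,

$$\theta\ge\alpha a^2+\frac{(\lambda-\alpha a)_+^2}{\beta-\alpha}.$$

The derivative of the right side in $a$ is $2\alpha\{a-(\lambda-\alpha a)_+/(\beta-\alpha)\}$. This is nonnegative for $a\ge1$, because $\lambda\le\beta$. Evaluating at $a=1$ gives (2). ∎

### B.2 Second-order expansion of the expected matching cost

**Proposition 3.** *Let $\mu$ satisfy Assumption 3(b), and let $K$ be as in Theorem 2. There is a symmetric coupling $\pi_0$ of $\mu$ with itself that has the following properties.*

*(i) It is invariant under every isometry that preserves $\mu$. It satisfies $\int c\,d\pi_0=\Lambda(c)$, and $\Lambda(F)\le\int F\,d\pi_0$ for every continuous $F$ of quadratic growth.*

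*(ii) Let $h(x,y)$ be smooth, vanish together with its gradient on the diagonal, and satisfy $\|\nabla_x\nabla_yh\|\le2\eta$ with $\eta<1$. Then*

$$\mathcal L(h):=\Lambda(c)+\int h\,d\pi_0-\Lambda(c+h)\le4K\,\frac{\eta^2}{1-\eta}\,\Lambda(c).\tag{9}$$

*Proof.* The hypotheses on $h$ give $\|\nabla_xh(x,y)\|\le2\eta\|x-y\|$ and $|h|\le\eta c$. Let $c_\tau=c+\tau h$ for $\tau\in[0,1]$. For distinct points $x_1,\dots,x_n$, write $\xi_j=y-x_j$, $h_j=h(x_j,y)$ and $c_{\tau,j}=c_\tau(x_j,y)$, all regarded as functions of $y$. Then

$$\|\nabla c_{\tau,i}-\nabla c_{\tau,j}-2(\xi_i-\xi_j)\|\le2\eta\|\xi_i-\xi_j\|.\tag{10}$$

**Step 1: optimal plans.** By (10), the function $c_{\tau,i}-c_{\tau,j}$ has nonvanishing gradient for $i\ne j$, so its level sets are null. The minimizing index in (7) is therefore unique almost everywhere, and $c_\tau$ has a unique optimal plan $p^\tau$.

The plans form a weak-* compact subset of $L^\infty(\mu)^n$, so every minimizing sequence converges weak-* to $p^\tau$. Let $F$ be bounded and continuous, and let $p^{(t)}$ be optimal for $c_\tau+tF$. Then $p^{(t)}\to p^\tau$ as $t\to0$, and

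$$t\langle F,p^{(t)}\rangle\le\mathcal T(c_\tau+tF)-\mathcal T(c_\tau)\le t\langle F,p^\tau\rangle .$$

Hence $t\mapsto\mathcal T(c_\tau+tF)$ has derivative $\langle F,p^\tau\rangle$ at zero.

Now draw $x_1,\dots,x_n,Y\sim\mu$ and a uniform $w\in\mathcal S$, all independently. Put $X=x_j$ with probability $p^\tau_j(Y)$, and let $\pi_\tau$ be the law of $(X,Y)$. Both of its marginals are $\mu$. Lemma 1 and bounded convergence give

$$\Lambda(c_\tau)=\int c_\tau\,d\pi_\tau,\qquad\frac{d}{dt}\Big|_{t=0}\Lambda(c_\tau+tF)=\int F\,d\pi_\tau .$$

Since $\Lambda$ is invariant under transposition, the second identity shows that replacing $h$ by $h^{\mathsf T}$ transposes $\pi_\tau$. In particular, $\pi_0$ is symmetric and $\mathcal L(h^{\mathsf T})=\mathcal L(h)$. Property (i) follows from Lemma 1, the feasibility of $p^0$ for every cost, and its uniqueness for $c$. Finally, $(1-\eta)c\le c_\tau\le(1+\eta)c$ gives

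$$\int c\,d\pi_\tau\le\frac{1+\eta}{1-\eta}\,\Lambda(c).\tag{11}$$

**Step 2: integration by parts.** Fix the points $x_j$ and the weights $w$. Suppose that constants $k_j$ and locally Lipschitz vector fields $v_j(y)$ satisfy

$$(h_i-k_i-h_j+k_j)^2\le(v_i-v_j)\cdot(\nabla c_{\tau,i}-\nabla c_{\tau,j})\quad\text{for all }i,j,y,\tau.\tag{12}$$

Suppose also that $v_j$, $\operatorname{div}v_j$ and $v_j\cdot\nabla V$ are $\mu$-integrable. We claim that

$$\mathcal T(c)+\langle h,p^0\rangle-\mathcal T(c+h)\le\int_0^1(1-\tau)\int\sum_jp^\tau_j\,(\operatorname{div}v_j-v_j\cdot\nabla V)\,d\mu\,d\tau.\tag{13}$$

To prove this, smooth the minimum in (7). For $s>0$, let

$$\mathcal T_s(\tau)=\max_f\Big\{w\cdot f-s\int\log\sum_je^{(f_j-c_{\tau,j})/s}\,d\mu\Big\}.$$

Modulo constant vectors, the objective is coercive in $f$ and has negative definite Hessian. The maximizer is thus continuously differentiable in $\tau$. At the maximizer, the probabilities $p_j\propto e^{(f_j-c_{\tau,j})/s}$ form a plan, and

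$$\mathcal T(c_\tau)\ge\mathcal T_s(\tau)=\langle c_\tau,p\rangle+s\int\sum_jp_j\log p_j\,d\mu\ge\langle c_\tau,p\rangle-s\log n .$$

As $s\to0$, it follows that $\mathcal T_s(\tau)\to\mathcal T(c_\tau)$ and that $p\to p^\tau$ weak-*.

Differentiation gives $\mathcal T_s'(\tau)=\langle h,p\rangle$. The second derivative of the objective in the direction $(d\tau,df)=(1,k)$ is $-s^{-1}\int\operatorname{Var}_{j\sim p}(h_j-k_j)\,d\mu$, and $\mathcal T_s''(\tau)$ is its maximum over $k$. Writing the variance as a sum over pairs and using (12),

$$-\mathcal T_s''(\tau)\le\frac1{2s}\int\sum_{i,j}p_ip_j\,(v_i-v_j)\cdot(\nabla c_{\tau,i}-\nabla c_{\tau,j})\,d\mu.\tag{14}$$

On the other hand, differentiating $p_j$ in $y$ gives

$$\operatorname{div}\sum_jp_jv_j=\sum_jp_j\operatorname{div}v_j-\frac1{2s}\sum_{i,j}p_ip_j\,(v_i-v_j)\cdot(\nabla c_{\tau,i}-\nabla c_{\tau,j}).$$

All terms are integrable, because the gradient differences are bounded by (10). Integrating by parts against $e^{-V}$ shows that the right side of (14) equals

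$$\int\sum_jp_j(\operatorname{div}v_j-v_j\cdot\nabla V)\,d\mu.$$

Taylor's formula for $\mathcal T_s$, followed by dominated convergence as $s\to0$, proves (13).

**Step 3: the constant $K=d+2+\gamma$.** Since $|h|\le\eta c$, we always have $\mathcal L(h)\le2\eta\Lambda(c)$. This implies (9) when $\eta\ge1/5$, so assume that $\eta<1/5$.

Let $r=(\|\xi_i\|^2+\|\xi_j\|^2)/2$ and $\zeta=\xi_i-\xi_j$. Integrating $\nabla_xh$ along the segment from $x_j$ to $x_i$ gives

$$(h_i-h_j)^2\le\eta^2\|\zeta\|^2(\|\xi_i\|+\|\xi_j\|)^2\le4\eta^2r\|\zeta\|^2 .$$

The vector

$$\|\xi_i\|^2\xi_i-\|\xi_j\|^2\xi_j=r\zeta+\tfrac12\{(\xi_i+\xi_j)\cdot\zeta\}(\xi_i+\xi_j)$$

has norm at most $3r\|\zeta\|$, and its inner product with $\zeta$ is at least $r\|\zeta\|^2$. By (10), its inner product with $\nabla c_{\tau,i}-\nabla c_{\tau,j}$ is at least $2(1-3\eta)r\|\zeta\|^2$. Thus (12) holds with

$$k_j=0,\qquad v_j=A\|\xi_j\|^2\xi_j,\qquad A=\frac{2\eta^2}{1-3\eta}.$$

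The fourth moments in Assumption 3(b) provide the required integrability. Taking expectations in (13) and applying Lemma 1 gives

$$\mathcal L(h)\le A\int_0^1(1-\tau)\int\|y-x\|^2\{d+2-(y-x)\cdot\nabla V(y)\}\,d\pi_\tau\,d\tau .$$

Apply the same inequality to $h^{\mathsf T}$. By Step 1, the result is

$$\mathcal L(h)\le A\int_0^1(1-\tau)\int\|y-x\|^2\{d+2+(y-x)\cdot\nabla V(x)\}\,d\pi_\tau\,d\tau .$$

By Assumption 3(b), the average of the two expressions in braces is at most $d+2+\gamma/2$. Hence, by (11),

$$\mathcal L(h)\le\frac{1+\eta}{1-3\eta}\Big(d+2+\frac\gamma2\Big)\frac{\eta^2}{1-\eta}\,\Lambda(c).$$

The first fraction is at most $3$, which proves (9).

**Step 4: the constant (5).** If $d<\log(2n)$, Step 3 with $\gamma=0$ suffices. Assume therefore that $d\ge\log(2n)$. After scaling and translating, we have $\sigma=1$ and $\mu$ has mean zero.

We use two standard consequences of $\nabla^2V\succeq I_d$ (Bakry et al., 2014, Chapters 4 and 5). First, $\int\|x\|^2d\mu\le d$. Second, every 1-Lipschitz $G$ of mean zero satisfies $\mu(|G|>t)\le2e^{-t^2/2}$.

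Put $k_j=\int h_j\,d\mu$ and

$$M(y)=\max_{i\ne j}\frac{|h_i-k_i-h_j+k_j|}{2\eta\|x_i-x_j\|},\qquad N(y)=\max_j\frac{|x_j\cdot\nabla V(y)|}{\kappa\|x_j\|},$$

with $M=0$ if $n=1$ or $\eta=0$. Each is a maximum of at most $n^2$ absolute values of 1-Lipschitz functions of mean zero. A union bound shows that their $L^8(\mu)$ norms are at most $C\sqrt{\log(2n)}$, whatever the points $x_j$.

By (10), condition (12) holds with $v_j=-AM^2x_j$, where now $A=2\eta^2/(1-\eta)$. Since $M$ is 1-Lipschitz,

$$\operatorname{div}v_j-v_j\cdot\nabla V\le A\|x_j\|\,(2M+\kappa M^2N).$$

Take expectations in (13). The selected point $X$ has law $\mu$, and $Y$ is independent of the points $x_j$. The Cauchy–Schwarz and Hölder inequalities therefore give

$$\mathcal L(h)\le C\,\frac{\eta^2}{1-\eta}\,\kappa\sqrt d\,\log^{3/2}(2n).\tag{15}$$

It remains to bound $\Lambda(c)$ from below. Expanding $V$ about its minimum, the bound $\nabla^2V\preceq\kappa I_d$ shows that the density is at most $(\kappa/2\pi)^{d/2}$. The unit ball has volume at most $(2\pi e/d)^{d/2}$. Every ball of squared radius $d/(e^3\kappa)$ thus has mass at most $e^{-d}\le1/(2n)$. With probability at least $1/2$, such a ball around a point of one sample contains no point of the other. Hence $\Lambda(c)\ge d/(2e^3\kappa)$, and (15) gives (9). ∎

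### B.3 Theorem 2 and its consequences

*Proof of Theorem 2.* By the continuity of $b$, we may mollify $\varphi$ with a radial kernel, which preserves $\alpha$ and $\beta$. Under Assumption 3(a), we may also replace $\mu$ by its convolution with $\mathcal N(0,tI_d)$. Its negative log-density is smooth with $0\preceq\nabla^2V\preceq t^{-1}I_d$, so it satisfies Assumption 3(b) with $\gamma=0$. In both approximations, $\nu$ is redefined as $(\nabla\varphi)_\#\mu$.

Multiplying $\varphi$ by a positive constant multiplies each of $\alpha,\beta,\theta,\lambda,\theta_*,\Delta$ by that constant. We may therefore take $\alpha=1-\varepsilon$ and $\beta=1+\varepsilon$, with $0\le\varepsilon<1$. Then

$$\theta_*=\frac{1+\lambda^2-\varepsilon^2}{2},\qquad\Delta=\frac{4\varepsilon^2}{1-\varepsilon}.$$

Let $g=\varphi-\|\cdot\|^2/2$ and $h=D-c$. The function $h$ vanishes with its gradient on the diagonal, and $\nabla_x\nabla_yh=-2\nabla^2g(y)$. Proposition 3 thus applies with $\eta=\varepsilon$. With $m=\int h\,d\pi_0/\Lambda(c)$, it gives

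$$1+m-K\Delta\le\theta\le1+m.\tag{16}$$

Expanding the square shows that

$$c_T=c+h+h^{\mathsf T}+\|\nabla g(x)-\nabla g(y)\|^2,$$

where the last term lies between $0$ and $\varepsilon^2c$. Integrating against the symmetric coupling $\pi_0$ gives $\lambda^2\le1+2m+\varepsilon^2$, that is, $\theta_*\le1+m$. Together with (16), this is the lower bound in (4).

For the upper bound, suppose first that $\varepsilon\ge1/3$. Then $\theta-\theta_*\le\beta-\alpha=2\varepsilon\le\Delta$. If $\varepsilon<1/3$, apply Proposition 3 to $h+h^{\mathsf T}$ with $\eta=2\varepsilon$:

$$\lambda^2\ge\frac{\Lambda(c+h+h^{\mathsf T})}{\Lambda(c)}\ge1+2m-\frac{16K\varepsilon^2}{1-2\varepsilon}\ge1+2m-8K\Delta .$$

By (16), $\theta-\theta_*\le4K\Delta+\varepsilon^2/2\le(4K+1)\Delta$. ∎

*Proof of Corollaries 1 and 2.* Corollary 1 follows from (3), (4) and the identity

$$(\alpha+\beta)(\theta_*-1)=\lambda^2-1-(1-\alpha)(\beta-1).$$

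The bias of $U^*$ is $(\theta-\theta_*+K\Delta)\,b(\mu,\mu)$. When $\alpha=1-\varepsilon$ and $\beta=1+\varepsilon$, the bias of $S$ is $(\theta-\theta_*-\varepsilon^2/2)\,b(\mu,\mu)$, and $\varepsilon^2/2\le\Delta/8$. Corollary 2 now follows from (4). ∎

*Proof of Proposition 1.* For (i), apply the Lipschitz map to two samples from $\nu$. This gives $b(\mu,\mu)\le L^2b(\nu,\nu)$, so $\lambda\ge1/L$ and Corollary 1 applies.

For (ii), the approximations in the proof of Theorem 2 preserve the invariance of $\mu$ and the bounds on $\bar\varphi$. The conclusion is also unaffected by rescaling $\varphi$. The cost $D$ is linear in $\varphi$ and equivariant under isometries. Since $\pi_0$ is invariant, $1+m=\int D\,d\pi_0/\Lambda(c)$ is unchanged when $\varphi$ is replaced by $\bar\varphi$. It therefore lies in $[\bar\alpha,\bar\beta]$, and (16) gives the claim. ∎

### B.4 Sharpness

*Proof of Proposition 2.* For (i) and (ii), it suffices to construct discrete examples. Formula (8) remains valid for them, and convolving $\mu$ with a narrow Gaussian changes $\theta$ and $\lambda$ arbitrarily little.

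Let $P\subset\mathbb C=\mathbb R^2$ be the vertex set of a regular $\ell$-gon with unit sides, centered at zero. For $x\in P$, prescribe $\varphi(x)=0$ and $T(x)=zx$, where $z=\lambda_0+\mathrm it$ and $t\ge0$. If $x=e^{\mathrm i\vartheta}y$ are distinct vertices, a direct calculation gives

$$D(x,y)=\{\lambda_0-t\cot(\vartheta/2)\}\,\|x-y\|^2 .$$

Thus (6) holds on $P$, and the data extend to a potential as in Assumption 2, provided that

$$\theta_0:=\lambda_0-t\cot(\pi/\ell)\ \ge\ \alpha+\frac{(\lambda_0-\alpha)^2+t^2}{\beta-\alpha}.\tag{17}$$

**Part (i).** Inequality (17) is strict at $t=0$, so we can choose $t>0$ to give equality. As $\ell\to\infty$, we then have $t\to0$ and $\theta_0\to\alpha+(\lambda_0-\alpha)^2/(\beta-\alpha)$.

Let $\mu$ be uniform on $P^N\subset\mathbb R^{2N}$, and sum the planar potential over the $N$ coordinates. Then $\lambda=|z|$. Fix $\delta\in(0,1)$ and a rational $0<q<e^{-\ell/\delta}$. Let $N\to\infty$ through values for which $k=qN$ is an integer, and take

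$$n=\Big\lceil N\ell^N\Big/\binom Nk\Big\rceil .$$

Join $X_i$ to $Z_j$ if $X_i$ is obtained by rotating exactly $k$ coordinates of $Z_j$ through $2\pi/\ell$. Each edge has $D$-cost $k\theta_0$. Degrees are binomial, with a common mean $a\in[N,N+1]$. Given an edge, Chebyshev's inequality shows that both endpoints have degree at most $a+a^{2/3}$ with probability $1-o(1)$.

Put mass $1/\{n(a+a^{2/3})\}$ on every edge with this property. This is a partial coupling of the two empirical measures, and its expected mass is $1-o(1)$. Completing it arbitrarily costs $O(N)$ per unit mass. Hence $\Lambda(D)\le k\theta_0+o(N)$.

On the other hand, the number of points that differ from a given point in at most $(1-\delta)k$ coordinates is at most

$$q^{-(1-\delta)k}\{1+(\ell-1)q\}^N\le q^{-(1-\delta)k}e^{\ell k}.$$

Since $\binom Nk\ge q^{-k}$, the probability that the other sample contains such a point is at most $(N+1)(q^\delta e^\ell)^k$, which tends to zero. Distinct vertices of $P$ are at distance at least one, so $\Lambda(c)\ge(1-\delta-o(1))k$.

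Therefore $\limsup\theta\le\theta_0/(1-\delta)$. Let $\delta\to0$ and $\ell\to\infty$, and use Theorem 1 for the opposite bound.

**Part (ii).** Take $\ell=4$, $\lambda_0=1$ and $t=\varepsilon/3$, which satisfy (17), and let $\mu$ be uniform on $P$. Then $\lambda=|z|>1$ and $\Lambda(c)\le1$.

Since $D+D^{\mathsf T}=2c$, the average of the optimal matching costs for $D$ and $D^{\mathsf T}$ never exceeds that for $c$. With probability $1/32$, the two samples are the two different diagonals of the square. These three costs are then $1-t$, $1-t$ and $1$. Since $\Lambda(D)=\Lambda(D^{\mathsf T})$, we obtain $\Lambda(D)\le\Lambda(c)-t/32$, and so $\theta\le1-\varepsilon/96$.

**Part (iii).** Write $\nabla\varphi(x)=Hx$. For $n=1$, formula (8) gives $\theta=\operatorname{tr}(H)/d$ and $\lambda^2=\operatorname{tr}(H^2)/d$. Taking the trace of $H^2=(\alpha+\beta)H-\alpha\beta I_d$ gives $\theta=\theta_*$. ∎
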